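# A Sharp Threshold for Debiasing the Differentially Private Ridge Precision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private ridge estimator of Su, Guo and Zhang adds Gaussian noise of variance $\beta^2$ to the entries of the sample covariance matrix $S$ and then applies a nonlinear map, so it is biased. We ask whether post-processing can remove the bias. In high dimension the answer depends on one number, $\chi_\lambda=\beta^2\operatorname{tr}(S^2+8\lambda I)^{-1}$. If $\chi_\lambda<1$, an explicit estimator recovers every bilinear form of the non-private estimator at the parametric rate. If $\chi_\lambda>1$, every estimator loses a power of the dimension. For spiked covariance matrices we find the exact exponent, which is a harmonic measure. Noise added after the ridge map causes no such loss. The results include the inverse covariance matrix, which is the case $\lambda=0$.

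## 1 Introduction

A precision matrix $\Theta$ is mostly used through bilinear forms $u^T\Theta v$. An edge weight in a Gaussian graphical model, a discriminant score and the variance of an optimal portfolio are all computed from such forms. Independent noise averages out in a bilinear form, while bias does not.

Let $x_1,\dots,x_n\in\mathbb R^p$ have norm at most one, and let $S=n^{-1}\sum_i x_ix_i^T$. The ridge estimator [2, 3] minimizes $-\log|\Theta|+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_F^2$. It equals $r(S)$, where
$$r(x)=\frac{2}{x+\sqrt{x^2+8\lambda}}.$$
For $\lambda=0$ it is $S^{-1}$.

To protect the individuals in the sample, Su, Guo and Zhang [1] use the Analyze Gauss mechanism [5]. They form
$$\widetilde S=S+E,\qquad \beta=\frac{2\sqrt{\log(1.25/\delta)}}{n\epsilon},\tag{1.1}$$
where $E$ is symmetric with independent $N(0,\beta^2)$ entries on and above the diagonal, and they release $r(\widetilde S)$. They prove consistency for fixed $p$. Each bilinear form of $E$ has order $\beta$, but its spectral norm has order $\beta\sqrt p$. The map $r$ turns this larger quantity into bias. Can a better function of $\widetilde S$ undo this, or has the information been lost?

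Earlier work does not settle the question. Guarantees for private covariance release are usually stated in matrix norms [5, 7, 8], in which bias and noise are not separated. Calmon et al. [9] debias functions of statistics released with Laplace noise. Koltchinskii and Zhilova [10] estimate smooth functionals efficiently in Gaussian shift models, but they need the norm of the noise to be small. Here that means $n\gg p^{3/2}$. Free deconvolution [12] allows noise as large as $S$, and its target is the eigenvalue distribution. Sheffet [6, Appendix B.4] avoids the bias by adding noise to the inverse itself. We know of no lower bound showing that this is necessary.

In this paper we answer the question. In the following summary, $\epsilon$ and $\delta$ are fixed, the eigenvalues of $S$ have order $1/p$, $\lambda=O(p^{-2})$, and errors are relative to $\|r(S)\|$. Put
$$\chi_\lambda=\beta^2\operatorname{tr}(S^2+8\lambda I)^{-1}.\tag{1.2}$$
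This has order one when $n\asymp p^{3/2}$.

- If $\chi_\lambda<1$, an estimator with no extra tuning parameter has error $O(p^{-1/2})$ in each bilinear form (Theorem 4.1).
- If $\chi_\lambda>1$, every function of $\widetilde S$ has worst-case error at least $p^{-1/2+c}$. This holds for every limiting spectrum and on arbitrarily small neighborhoods (Theorem 4.4). For spiked matrices we determine the exact exponent (Theorem 4.5).
- If $n=p^{3/2-\alpha}$ with $0<\alpha<1/2$, no function of $\widetilde S$ is even consistent (Theorem 4.6). Perturbing $r(S)$ instead is consistent as soon as $n\gg p$.

Several of our tools are borrowed. The estimator follows the idea of resolvent-based estimation [11, 12] and rests on Biane's subordination theory [13]. We analyze it by the method of characteristics, as in [14]. The duality between lower bounds and approximation goes back to [15], and [16] derives a minimax exponent from complex analysis. The main new step is a prior under which hidden spikes have a Gaussian posterior, up to a negligible truncation. It is related to the Gaussian relaxation of the spherical spin glass [17].

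Section 2 collects background and Section 3 gives the algorithms. Section 4 states and proves the main results. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\mathcal M(X)\in A)\le e^\epsilon\Pr(\mathcal M(X')\in A)+\delta$$
for all events $A$ and all datasets $X,X'$ that differ in one point. We take $0<\epsilon<1$.

We use two facts from [4]. First, a vector with $\ell_2$-sensitivity $\Delta$ is made private by independent Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$. Second, post-processing preserves privacy. The Frobenius sensitivity of $S$ is at most $\sqrt2/n$, which gives (1.1).

### 2.2 The ridge map and resolvents

Put $a=\sqrt{8\lambda}$. Let $\varsigma$ be the semicircle law on $[-a,a]$, with $\varsigma=\delta_0$ if $\lambda=0$. The formula for its Stieltjes transform gives
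$$r(x)=-\int\frac{d\varsigma(y)}{iy-x},\qquad x>0.\tag{2.1}$$
For $\lambda>0$ we have $4\lambda r(x)=\sqrt{x^2+a^2}-x$, and
$$4\lambda\, r(x)=a-x+\frac2\pi\int_a^\infty\frac{\sqrt{y^2-a^2}}{y}\Big(1+y\operatorname{Im}\frac1{iy-x}\Big)dy.\tag{2.2}$$
To check (2.2), apply $\sqrt A=\frac2\pi\int_0^\infty A(A+w^2)^{-1}dw$ to $A=x^2+a^2$ and to $A=a^2$, subtract, and set $y^2=a^2+w^2$.

### 2.3 Two facts from complex analysis

For a probability measure $\mu$ on $[0,M]$, define
$$G(z)=\int\frac{d\mu(x)}{z-x},\qquad \chi(z)=\int\frac{d\mu(x)}{|z-x|^2},\qquad H_t(z)=z+tG(z),\qquad H=H_1.$$
Then $\operatorname{Im}H_t(z)=(1-t\chi(z))\operatorname{Im}z$. For real $x$ outside the support, $H_t'(x)=1-t\chi(x)$.

**Proposition 2.1** ([13]). *Let $\nu$ be the free convolution of $\mu$ with the standard semicircle law, and let $\omega(\zeta)=\zeta-\int(\zeta-x)^{-1}d\nu(x)$. For nonreal $\zeta$ we have $H(\omega(\zeta))=\zeta$ and $\chi(\omega(\zeta))<1$. If $x_1<\min\operatorname{supp}\mu$ and $\chi(x_1)=1$, then $\operatorname{supp}\nu\subset[H(x_1),M+2]$, and $\omega(H(x))=x$ for $x<x_1$ and for $x>M+1$.*

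**Proposition 2.2** (two-constants theorem [18]). *Let $J$ be a compact segment in a smooth bounded domain $V$. Let $h$ be harmonic on $V\setminus J$, with boundary values $0$ on $J$ and $1$ on $\partial V$. If $f$ is analytic on $V$, with $|f|\le A$ on $V$ and $|f|\le A'\le A$ on $J$, then $|f|\le A'(A/A')^{h}$.*

## 3 Methods

### 3.1 Debiasing the perturbed covariance matrix

The resolvent of $S$ at $z$ is close to the resolvent of the noisy matrix at a shifted point, and the shift can be read from the noisy matrix. We insert this estimate in (2.2).

**Algorithm 1** (debiased private ridge estimator).

*Input:* $\widetilde S$, $\beta$ and $\lambda\ge0$.

1. Add independent $N(0,\beta^2)$ variables to the diagonal of $\widetilde S$, and call the result $Y$.
2. If $\lambda=0$, return the minimizer over $\Theta\succ0$ of
$$-\log|\Theta|+\operatorname{tr}(Y\Theta)+\tfrac12\beta^2(\operatorname{tr}\Theta)^2.\tag{3.1}$$
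3. If $\lambda>0$, let $\hat\zeta(z)$ be the branch of the solution of
$$\zeta-\beta^2\operatorname{tr}(\zeta I-Y)^{-1}=z\tag{3.2}$$
with $\hat\zeta(z)\sim z$ at infinity. Continue it down the imaginary axis to $ia$, and return $0$ if this fails. Otherwise return
$$\widehat\Theta=\frac1{4\lambda}\Big[aI-Y+\frac2\pi\int_a^\infty\frac{\sqrt{y^2-a^2}}y\Big(I+y\operatorname{Im}\,(\hat\zeta(iy)I-Y)^{-1}\Big)dy\Big].$$

Step 1 only makes the noise rotation invariant. The minimizer of (3.1) exists even when $Y$ is indefinite. It equals $(Y-\hat\zeta I)^{-1}$, where $\hat\zeta$ is the unique root of (3.2) with $z=0$ that lies below the spectrum of $Y$. In both cases one eigendecomposition reduces the algorithm to scalar computations.

### 3.2 Perturbing the output

Our benchmark is the ridge version of Sheffet's mechanism [6].

**Algorithm 2** (output perturbation).

*Input:* the data, $\lambda\ge0$, and a public number $k\ge0$, with $k>0$ if $\lambda=0$.

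1. Put $r_k(x)=r(\max\{x,k\})$, and draw $E$ as in (1.1).
2. Return $r_k(S)+|r'(k)|E$.

**Theorem 3.1.** *Both algorithms are $(\epsilon,\delta)$-differentially private. If $S\succeq kI$, Algorithm 2 estimates $u^Tr(S)v$ without bias, with standard deviation at most $\sqrt2\beta|r'(k)|$, for all unit vectors $u,v$.*

*Proof.* Algorithm 1 post-processes (1.1). For Algorithm 2, the function $r_k$ is $|r'(k)|$-Lipschitz, since $r$ is convex and decreasing. If $S$ and $S'$ have eigenpairs $(s_i,e_i)$ and $(s_j',e_j')$, then
$$\|r_k(S)-r_k(S')\|_F^2=\sum_{i,j}\big(r_k(s_i)-r_k(s_j')\big)^2\langle e_i,e_j'\rangle^2\le r'(k)^2\|S-S'\|_F^2.$$
So the noise is correctly calibrated. Finally, $\operatorname{Var}(u^TEv)\le2\beta^2$. ∎

## 4 Theoretical analysis

Replacing $(S,E,\lambda)$ by $(S/\sigma,E/\sigma,\lambda/\sigma^2)$ multiplies $r(S)$ and its estimates by $\sigma$, and it leaves $\chi_\lambda$ unchanged. We take $\sigma=\beta\sqrt p$, so that **from now on $\beta^2=1/p$**.

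Write $\tau=p^{-1}\operatorname{tr}$, and let $\|\cdot\|$ be the spectral norm. Let $W_t$ be symmetric matrix Brownian motion with $\mathbb E(W_t)_{ij}^2=t(1+\delta_{ij})/p$. Then $Y=S+W$ with $W=W_1$. The functions of Section 2.3 are attached to a matrix through its eigenvalue distribution, so that $\chi_\lambda=\chi(ia)$. Limits are taken as $p\to\infty$, and $c,C$ denote positive constants that do not depend on $p$.

### 4.1 Below the threshold

**Theorem 4.1.** *Fix $\lambda\ge0$ and $M,k,\kappa>0$. Suppose that $0\preceq S\preceq MI$ and $\chi_\lambda\le1-\kappa$. If $\lambda=0$, suppose also that $S\succeq kI$. Then the output of Algorithm 1 satisfies*
$$u^T\big(\widehat\Theta-r(S)\big)v=O_P(p^{-1/2}),$$
*uniformly in $S$ and in unit vectors $u,v$. If $\lambda=0$ and $\Theta=S^{-1}$, then*
$$\frac{\sqrt{p(1-\chi_0)}\;u^T(\widehat\Theta-\Theta)v}{\sqrt{|\Theta u|^2|\Theta v|^2+(u^T\Theta^2v)^2}}\ \Rightarrow\ N(0,1).$$

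The variance is thus the delta-method variance multiplied by $1/(1-\chi_0)$. The proof uses two lemmas.

**Lemma 4.2.** *Fix $\kappa>0$, and let $x$ lie above the spectrum of a symmetric matrix $S$. With probability tending to one, uniformly in $S$ and $x$,*
$$\lambda_{\max}(S+W_t)\le H_t(x)+\kappa\quad\text{for all }t\in[0,1].$$
*For $x$ below the spectrum, the same holds for the bound $\lambda_{\min}(S+W_t)\ge H_t(x)-\kappa$.*

*Proof.* For unit vectors, $\mathbb E(u^TW_tu-v^TW_tv)^2\le(4t/p)|u-v|^2$. Let $g$ be a standard Gaussian vector. The Sudakov–Fernique inequality gives
$$\mathbb E\lambda_{\max}(S+W_t)\le x+\mathbb E\max_{u\in\mathbb R^p}\Big\{2\sqrt{t/p}\;g^Tu-u^T(xI-S)u\Big\}=H_t(x).$$
Gaussian concentration gives the claim, with $\kappa/2$, on any fixed grid of times. On a fine enough grid, Lévy's maximal inequality bounds the norms of the increments of $W$ between grid points by $\kappa/2$. Since $H_t(x)$ increases with $t$, the first claim follows. Apply it to $-S$ for the second. ∎

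**Lemma 4.3.** *Let $\ell\ge\ell_0>0$, and let $z$ lie outside the spectrum of $S$. Let $\mathcal E$ be an event on which $H_t(z)$ has distance at least $\ell$ from the spectrum of $S+W_t$ for all $t\le1$. Put $Q_t=(H_t(z)I-S-W_t)^{-1}$. For $t\le 1$ and unit vectors $u,v$,*
$$\mathbb E\,|\tau(Q_t-Q_0)|^2\mathbf 1_{\mathcal E}\le\frac{C}{\ell^4p^2},\qquad \mathbb E\,|u^T(Q_t-Q_0)v|^2\mathbf 1_{\mathcal E}\le\frac{C}{\ell^4p},$$
*where $C$ depends only on $\ell_0$.*

*Proof.* Stop the process when the distance reaches $\ell/2$, which does not happen on $\mathcal E$. Since $dW\,Q\,dW=(\tau(Q)I+Q/p)\,dt$ and $G(z)=\tau(Q_0)$, Itô's formula gives
$$dQ_t=Q_t\,dW_t\,Q_t+\tau(Q_t-Q_0)\,Q_t^2\,dt+p^{-1}Q_t^3\,dt.\tag{4.1}$$
Up to the stopping time, $\|Q_t\|\le2/\ell$. The martingale part of $\tau(Q_t)$ has quadratic variation at most $C\ell^{-4}p^{-2}$, so Gronwall's inequality gives the first bound. The martingale part of $u^TQ_tv$ has quadratic variation at most $C\ell^{-4}p^{-1}$, and the first bound controls its drift. ∎

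*Proof of Theorem 4.1.* We first choose an open set $U$ on which Lemma 4.3 applies, with one $\ell>0$ and one event $\mathcal E$ of probability tending to one.

- Suppose $\lambda>0$. Let $U$ be the union of $\{|z|>R\}$ and a thin neighborhood of the ray $[ia,i\infty)$. We have $\chi(iy)\le1-\kappa$ for $y\ge a$, and $\chi$ is uniformly Lipschitz near the ray. Hence $\operatorname{Im}H_t\ge a\kappa/4$ in that neighborhood. For $|z|>R$ with $R$ large, use $\|S+W_t\|\le M+3$.
- Suppose $\lambda=0$. Choose a small $x>0$ such that $\chi\le1-\kappa/2$ on $[0,x]$. Then $H_t(x)\ge H_t(0)+\kappa x/2$. By Lemma 4.2 at $x$, a small disc about $0$ serves as $U$.

On $\mathcal E$, the functions $D_1(z)=\tau(Q_1-Q_0)$ and $D_2(z)=u^T(Q_1-Q_0)v$ are analytic on $U$. In the first case they also vanish at infinity. By Lemma 4.3, the mean value inequality and the maximum principle,
$$\sup|D_1|=O_P(p^{-1}),\qquad\sup|D_2|=O_P(p^{-1/2}),$$
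where the suprema are over points at any fixed positive distance from the complement of $U$.

At $\zeta=H(z')$, the left side of (3.2) equals $z'-D_1(z')$. By Rouché's theorem, on a slightly smaller set the equation $z'-D_1(z')=z$ has a unique solution $z'=\iota(z)$ near $z$. This solution is analytic in $z$, and $\sup|\iota(z)-z|=O_P(p^{-1})$.

For $\lambda>0$, the function $H\circ\iota$ is the branch $\hat\zeta$. For $\lambda=0$, uniqueness makes $\iota(0)$ real, so $H(\iota(0))$ is the root below the spectrum of $Y$. In both cases
$$\Delta(z):=u^T\big[(\hat\zeta(z)I-Y)^{-1}-(zI-S)^{-1}\big]v=D_2(\iota(z))+O_P(p^{-1})$$
is uniformly $O_P(p^{-1/2})$. Taking $z=0$ proves the rate for $\lambda=0$.

For $\lambda>0$, the Laurent series of $\Delta$ at infinity has real coefficients and starts at $z^{-2}$. Hence $|\operatorname{Im}\Delta(iy)|\le Cy^{-3}\sup|\Delta|$ for $y\ge a$. By (2.2),
$$4\lambda\,u^T(\widehat\Theta-r(S))v=-u^TWv+\frac2\pi\int_a^\infty\sqrt{y^2-a^2}\,\operatorname{Im}\Delta(iy)\,dy=O_P(p^{-1/2}).$$

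It remains to prove the normal limit. Take $z=0$ in (4.1). Then
$$u^T(\widehat\Theta-\Theta)v=-\int_0^1u^TQ_t\,dW_t\,Q_tv+O_P(p^{-1}).$$
The quadratic variation of the integral is
$$\frac1p\int_0^1\big[(u^TQ_t^2u)(v^TQ_t^2v)+(u^TQ_t^2v)^2\big]dt.$$
Differentiate the estimate of Lemma 4.3 at $z=0$ by Cauchy's formula. This gives
$$(1-t\chi_0)\,u^TQ_t^2v=u^T\Theta^2v+O(p^{-1/2})$$
in $L^2(\mathcal E)$, uniformly in $t$. Since $\int_0^1(1-t\chi_0)^{-2}dt=(1-\chi_0)^{-1}$, the martingale central limit theorem completes the proof. ∎

### 4.2 Above the threshold

Consider the class
$$\mathcal S(S_0,\eta)=\{S:\ \|S-S_0\|\le\eta,\ \operatorname{rank}(S-S_0)\le\sqrt p\}.$$
Define the minimax error $\mathcal R(S_0,\eta)$ as the infimum of all $\rho$ for which some function $\widehat\Theta$ of $\widetilde S$ satisfies
$$\Pr\big(|u^T(\widehat\Theta-r(S))v|>\rho\big)\le\tfrac14$$
for all $S\in\mathcal S(S_0,\eta)$ and all unit vectors $u,v$. The estimator may be randomized, and it may know $S_0$ and $\eta$.

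These classes correspond to actual datasets. By the Schur–Horn theorem, every positive semidefinite matrix of trace at most one is the sample covariance matrix of $n\ge p$ points in the unit ball. In the present units, the trace condition holds once $n\ge C(\epsilon,\delta)p^{3/2}\|S\|$.

**Theorem 4.4.** *Fix $\lambda\ge0$ and $0<\eta<k\le M$. Suppose that $kI\preceq S_0\preceq MI$, and that the eigenvalue distribution of $S_0$ converges to $\mu$. Put $\chi_\lambda=\int(x^2+8\lambda)^{-1}d\mu(x)$.*

1. *If $\chi_\lambda<1$, then $\mathcal R(S_0,\eta)\asymp p^{-1/2}$.*
2. *If $\chi_\lambda>1$, there is $c>0$ such that $\mathcal R(S_0,\eta)\ge p^{-1/2+c}$ for all large $p$.*

Algorithm 2, run with the lower bound $k-\eta$, has error $O(p^{-1/2})$ in both cases.

**Theorem 4.5.** *Fix $0<\eta<s$ and $\lambda\ge0$ with $s^2+8\lambda<1$, and put $z_0=-s+ia$. Let $h$ be harmonic on the unit disc minus $[-\eta,\eta]$, with boundary values $0$ on the segment and $1$ on the circle. Then*
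$$\mathcal R(sI,\eta)=p^{-h(z_0)/2+o(1)}.$$

**Theorem 4.6.** *Fix $\alpha>0$, $0<\eta_0<s_0$ and $\lambda_0\ge0$. If $(s,\eta,\sqrt\lambda)=p^{-\alpha}(s_0,\eta_0,\sqrt{\lambda_0})$, then $\mathcal R(sI,\eta)\ge cp^\alpha$ for all large $p$.*

In Theorem 4.6 we have $\|r(S)\|\asymp p^\alpha$, so the relative error stays bounded away from zero. The setting corresponds to $n\asymp p^{3/2-\alpha}$. The relative error of Algorithm 2 is then $O(p^{\alpha-1/2})=O(p/n)$.

One construction gives all three lower bounds. For a number $s$ and for $\theta$ in an interval $J$, put
$$A_\theta=\big(I-\theta(S_0-sI)\big)^{-1},\qquad K_\theta(\xi)=\frac1{1+\theta^2\tau(A_\theta)-\theta(\xi-s)},$$
$$F_\theta(z)=\tau\big(A_\theta(zI-S_0)^{-1}\big),\qquad\Psi(\theta)=-\int\frac{F_\theta(iy)}{1-\theta F_\theta(iy)}\,d\varsigma(y).$$
The variable $\xi$ ranges over an interval $T$. We use two settings.

**Setting A** is that of Theorem 4.4(2). For the limit $\mu$ we have $\chi(0)\ge\chi(ia)>1$. So there is $x_1<0$ with $\chi(x_1)=1$, and $H(x_1)>H(0)$. Fix $e\in(H(0),H(x_1))$. Since $\mathcal R$ increases with $\eta$, we may assume that
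$$2\eta<\min\{k,\ H(x_1)-e\},\qquad \eta(M+4+|e|)\le1.$$
Take $s=0$, $J=[\eta/8,\eta/4]$ and $T=[e,M+4]$.

**Setting B** has $S_0=sI$ and $k=s\le1$, with $\eta/s<1$ fixed. Fix $\varrho\in(0,1)$, and take $J=[-\varrho\eta,\varrho\eta]$ and $T=[s-2-\kappa,s+2+\kappa]$. Here
$$A_\theta=I,\qquad K_\theta(\xi)=\frac{1}{1+\theta^2-\theta(\xi-s)},\qquad\Psi(\theta)=r(s+\theta).$$
For $|\xi-s|\le2$, the poles of $K_\theta(\xi)$ in $\theta$ lie on the unit circle. We can therefore choose $\kappa>0$ so small that $K_\theta(\xi)$ is bounded for $\xi\in T$ and complex $|\theta|\le\varrho$.

Three properties hold in both settings.

- **(P1)** We have $0\prec A_\theta\preceq2I$, $\max_J|\theta|\cdot\max_J\|A_\theta\|\le(1-c)\eta$ and $\eta\le(1-c)k$. Also $c\le K_\theta\le C$ on $T$.
- **(P2)** For $S\in\mathcal S(S_0,\eta)$, with probability tending to one, the spectrum of $S+W$ lies in $T$ at distance at least $c$ from its endpoints.
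- **(P3)** On one event of probability tending to one, $u^T(K_\theta(S_0+W)-A_\theta)u$ has second moment $O(1/p)$, uniformly in $\theta\in J$ and in unit vectors $u$.

Property (P1) follows from the definitions. Property (P2) follows from Lemma 4.2. In Setting A, apply that lemma to $S_0$ at $x_1$ and at $M+1$, and use $\|S-S_0\|\le\eta$. In Setting B, apply it to $S$ at $s\pm1$, where $G(s\pm1)=\pm1+O(p^{-1/2})$.

For (P3), the case $\theta=0$ is trivial. Otherwise put $z=s+1/\theta$. With $H$ attached to $S_0$,
$$\theta A_\theta=(zI-S_0)^{-1},\qquad\theta K_\theta(\xi)=(H(z)-\xi)^{-1}.\tag{4.2}$$
The same applications of Lemma 4.2 show that Lemma 4.3 holds for $S_0$ with $\ell=c/|\theta|$. This gives (P3).

Write $e_p=p^{-1/2}\log^2p$ and $d_p=p^{-1/2}/\log p$.

**Lemma 4.7.** *In either setting, let $w$ be a signed measure on $J$ with $L=O(\log p)$ atoms and total variation at most one. If $\sup_{\xi\in T}|\int K_\theta(\xi)\,dw(\theta)|=o(p^{-1/2})$, then for large $p$*
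$$\mathcal R(S_0,\eta)\ge\frac1{10}\Big|\int\Psi\,dw\Big|-\frac{Ce_p}k.$$

*Proof.* Let the atoms be $\theta_1,\dots,\theta_L$, and let $\Lambda=\operatorname{diag}(\theta_l)$. For $B=(b_1,\dots,b_L)\in\mathbb R^{p\times L}$, put $P=B\Lambda B^T$ and $S=S_0+P$.

*Step 1: the parameter set.* Let $\mathcal G$ be the compact set of matrices $B$ whose entries are at most $p^{-1/2}\log p$ in absolute value and which satisfy
$$\big\|B^TB-\operatorname{diag}(\tau(A_{\theta_l}))\big\|\le e_p,\qquad k\int\big\|B^T(iyI-S_0)^{-1}B-\operatorname{diag}(F_{\theta_l}(iy))\big\|\,d\varsigma(y)\le e_p.\tag{4.3}$$
By (P1), $B\in\mathcal G$ implies $S\in\mathcal S(S_0,\eta)$.

Put $N_0=B^T(iyI-S_0)^{-1}B$, $N=B^T(iyI-S)^{-1}B$ and $F=\operatorname{diag}(F_{\theta_l}(iy))$. The resolvent identity gives $N=N_0+N_0\Lambda N$, that is,
$$(I-F\Lambda)N=F+(N_0-F)(I+\Lambda N).$$
Here $\|F\Lambda\|\le\eta/k\le1-c$ and $\|\Lambda N\|\le C$. Solving for $N$ and integrating as in (2.1), we obtain
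$$\big\|B^Tr(S)B-\operatorname{diag}(\Psi(\theta_l))\big\|\le Ce_p/k,\qquad B\in\mathcal G.\tag{4.4}$$

*Step 2: the posterior.* Put $Z=\widetilde S+\operatorname{diag}(\widetilde S-S_0)$. As a function of $B$, the likelihood is proportional to
$$\exp\Big\{\frac p2\Big[\operatorname{tr}((Z-S_0)P)-\sum_{i\le j}P_{ij}^2\Big]\Big\}.$$
We choose a prior that cancels the quartic term. With $c_l=1+\theta_l^2\tau(A_{\theta_l})+s\theta_l$, its density is proportional to
$$\mathbf 1_{\mathcal G}(B)\exp\Big\{\frac p2\Big[\sum_{i\le j}P_{ij}^2+\operatorname{tr}(S_0P)-\sum_lc_l|b_l|^2\Big]\Big\}.$$
The posterior density is then proportional to
$$\mathbf 1_{\mathcal G}(B)\prod_l\exp\Big\{-\frac p2\,b_l^T(c_lI-\theta_lZ)b_l\Big\}.$$
When the spectrum of $Z$ lies in $T$, this is the Gaussian law
$$\gamma_Z=\bigotimes_lN\big(0,K_{\theta_l}(Z)/p\big)$$
conditioned on $\mathcal G$.

*Step 3: the conditioning is negligible.* Let the true parameter be any $B^*\in\mathcal G\cup\{0\}$, with perturbation $P^*$. Couple $W$ to $E$ as in Step 1 of Algorithm 1. Then $Z=S_0+P^*+W+D$, where $D$ is diagonal. With probability tending to one, $\|D\|\le C\sqrt{\log p/p}$. By (P2), we may also assume that the spectra of $Z$ and $S_0+W$ lie in $T$. We work on these events and on the event of (P3).

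Let $\Phi$ be a function of $S_0$ with $\|\Phi\|\le1$. Since $P^*$ has rank at most $L$, the resolvent identity gives
$$\big|\tau(\Phi K_\theta(Z))-\tau(\Phi K_\theta(S_0+W))\big|\le C(\|D\|+L/p).$$
By (P3), applied to the eigenvectors of $S_0$, the second trace differs from $\tau(\Phi A_\theta)$ by $O(p^{-1/2})$ in mean. Under $\gamma_Z$, the form $b_l^T\Phi b_m$ has mean $\delta_{lm}\tau(\Phi K_{\theta_l}(Z))$ and variance $O(1/p)$.

Take $\Phi=I$ and $\Phi=k(iyI-S_0)^{-1}$. Averaged over $Z$ and over $B\sim\gamma_Z$, both left sides in (4.3) are $O(L\sqrt{\log p/p})=o(e_p)$. The entrywise condition follows from a Gaussian tail bound. Hence $\gamma_Z(\mathcal G)\to1$ in probability, uniformly in $B^*$.

The case $B^*=0$ shows that $\mathcal G$ has positive volume, so the prior is well defined. The other cases show that the expected total variation distance between the posterior and $\gamma_Z$ tends to zero.

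*Step 4: two indistinguishable test vectors.* Put $\pi_0=w_-+\delta_{\theta_1}$ and $\pi_1=w_++\delta_{\theta_1}$, and let
$$u_j=\sum_l\sqrt{\pi_j(\{\theta_l\})}\;b_l,\qquad j=0,1.$$
Under $\gamma_Z$, the vector $u_j$ is centered Gaussian with covariance $p^{-1}\int K_\theta(Z)\,d\pi_j(\theta)$. The two covariance matrices commute. By (P1) and the hypothesis on $w$, their eigenvalue ratios are $1+o(p^{-1/2})$. The Kullback–Leibler divergence between the two laws is therefore $o(1)$. By Step 3, the laws of $(\widetilde S,u_0)$ and $(\widetilde S,u_1)$ under the prior have total variation distance $o(1)$.

Suppose that $\widehat\Theta$ achieves the error $\rho$. Given $B$, the vector $u_j$ is fixed and $|u_j|^2\le5$. By (4.4), with probability at least $3/4$,
$$\Big|u_j^T\widehat\Theta u_j-\int\Psi\,d\pi_j\Big|\le5\rho+Ce_p/k.$$
If the intervals for $j=0$ and $j=1$ were disjoint, the total variation distance would be at least $1/2$. So they intersect, which proves the lemma. ∎

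**Lemma 4.8.** *In either setting with fixed parameters, there are a number $\mathcal N\ge d_p$ and a signed measure $m$ on $T$ such that*
$$\sup_{\theta\in J}\Big|\Psi(\theta)-\int K_\theta(\xi)\,dm(\xi)\Big|\le\mathcal N,\qquad\|m\|\le\frac{\mathcal N}{d_p},\qquad\mathcal R(S_0,\eta)\ge\frac{\mathcal N}{10}-Ce_p.$$

*Proof.* On $C(J)$, define the seminorm
$$\|f\|_*=\inf_m\Big\{\sup_{\theta\in J}\Big|f(\theta)-\int K_\theta\,dm\Big|+d_p\|m\|\Big\}.$$
Put $\mathcal N=\|\Psi\|_*+d_p$. A nearly optimal $m$ satisfies the first two bounds.

By the Hahn–Banach theorem, some signed measure $w$ has $\int\Psi\,dw=\|\Psi\|_*$ and $|\int f\,dw|\le\|f\|_*$ for all $f$. In particular, $\|w\|\le1$ and $|\int K_\theta(\xi)\,dw|\le d_p$ for $\xi\in T$.

The functions $\Psi$ and $\theta\mapsto K_\theta(\xi)$ are analytic and uniformly bounded on a fixed neighborhood of $J$. So polynomials of degree $O(\log p)$ approximate them on $J$ within $1/p$. By Carathéodory's theorem, we can replace $w_\pm$ by positive measures with $O(\log p)$ atoms and the same moments up to that degree. The integrals change by at most $2/p$, and Lemma 4.7 applies. ∎

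*Proof of Theorem 4.4.* For part 1, the value of (1.2) converges to $\chi_\lambda$ uniformly on the class, by eigenvalue interlacing. Theorem 4.1 therefore gives the upper bound. For the lower bound, compare $S_0$ with $S_0+cp^{-1/2}uu^T$, where $u$ is a unit eigenvector of $S_0$ and $c$ is small. The divergence between the two laws of $\widetilde S$ is at most $c^2/2$, and the values of $u^Tr(S)u$ differ by order $p^{-1/2}$.

For part 2 we use Setting A. The plan is to show that $\Psi$ has a singularity which the kernels $K_\theta$ cannot reproduce. Define
$$\psi(\zeta)=1-\int\frac{\omega(\zeta)-iy}{\zeta-H(iy)}\,d\varsigma(y)$$
for the limit $\mu$. Let $\psi_p$, $H_p$ and $\omega_p$ be the corresponding functions for $S_0$. Put $\hat m(\zeta)=\int(\zeta-\xi)^{-1}dm(\xi)$, with $m$ from Lemma 4.8.

For $\theta\in J$, let $\zeta=H_p(1/\theta)$, so that $\omega_p(\zeta)=1/\theta$. By (4.2) and partial fractions,
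$$1-\theta F_\theta(z)=\frac{\zeta-H_p(z)}{\omega_p(\zeta)-z}.$$
Thus $\theta\Psi(\theta)=\psi_p(\zeta)$ and $\theta\int K_\theta\,dm=\hat m(\zeta)$. It follows that $|\psi_p-\hat m|\le\mathcal N$ on a fixed real segment $J'$ to the right of $T$.

Now consider $\mathcal A=\{H(iy):|y|\le a\}$. We have
$$\operatorname{Re}H(iy)=-\int\frac{x\,d\mu(x)}{x^2+y^2},\qquad\operatorname{Im}H(iy)=y(1-\chi(iy)).$$
The real part increases strictly with $|y|$, and $\chi(iy)\ge\chi_\lambda>1$. So $\mathcal A$ is a simple arc, or a point if $\lambda=0$. It meets the real line only at $H(0)<e$, and so it is disjoint from $T$. Let $\Gamma$ be a Jordan curve around $\mathcal A$ that leaves $T$ and $J'$ outside.

We claim that $\operatorname{Re}\omega(H(iy))<0$ for $|y|\le a$. The function $H$ increases from $-\infty$ to $H(x_1)>H(0)$ on $(-\infty,x_1]$. So $\omega(H(0))<x_1<0$ by Proposition 2.1. Suppose that $\omega(H(iy))=iy'$ for some $y\ne0$ and some real $y'$. Then $H(iy')=H(iy)$, and comparing real parts gives $|y'|=|y|$. This is impossible, because $\chi(iy')<1<\chi(iy)$. The claim follows by continuity.

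By Cauchy's formula and the symmetry of $\varsigma$,
$$\frac1{2\pi i}\oint_\Gamma\psi\,d\zeta=-\int\operatorname{Re}\omega(H(iy))\,d\varsigma(y)>0,\qquad\oint_\Gamma\hat m\,d\zeta=0.\tag{4.5}$$

Choose a smooth bounded domain $V\supset\Gamma\cup J'$ whose closure avoids $\mathcal A\cup T$. By Proposition 2.1 and the weak continuity of free convolution, $\psi_p$ is analytic on $V$ for large $p$ and converges to $\psi$ uniformly there. So (4.5) gives $\sup_\Gamma|\psi_p-\hat m|\ge c$. On $V$ we also have $|\psi_p-\hat m|\le C\mathcal N/d_p$.

Proposition 2.2 now yields $c\le C\mathcal N d_p^{-\gamma}$, where $\gamma<1$ is the maximum over $\Gamma$ of the harmonic function in that proposition. Hence $\mathcal N\ge cd_p^\gamma$, and Lemma 4.8 completes the proof. ∎

*Proof of Theorem 4.5.* **Lower bound.** Use Setting B with $\varrho>|z_0|$, and fix $\gamma\in(h(z_0/\varrho),1)$. Let $g(z)=\int K_z\,dm$, with $m$ from Lemma 4.8. This function is analytic and bounded by $C\mathcal N/d_p$ on $|z|<\varrho$. On $J$ it is within $\mathcal N$ of $r(s+z)$.

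Suppose that $\mathcal Nd_p^{-\gamma}\to0$ along a subsequence. Let $V_\gamma=\{z:h(z/\varrho)<\gamma\}$, a domain containing $J$ and $z_0$. By Proposition 2.2, any analytic function that is $O(\mathcal N)$ on $J$ and $O(\mathcal N/d_p)$ on $|z|<\varrho$ tends to zero uniformly on $V_\gamma$.

If $\lambda=0$, apply this to $(s+z)g(z)-1$. That function equals $-1$ at $z_0$, a contradiction.

If $\lambda>0$, put $q(z)=(s+z)^2+a^2$ and $f(z)=4\lambda g(z)+s+z$. Then $f=\sqrt q+O(\mathcal N)$ on $J$. The expression
$$q(z)f(z)-q(0)f(0)-\tfrac32\int_0^zq'f$$
vanishes when $f$ is replaced by $\sqrt q$. It is therefore $O(\mathcal N)$ on $J$, and it tends to zero on $V_\gamma$. So its derivative $qf'-\frac12q'f$ tends to zero locally uniformly.

Take a loop in $V_\gamma$, based at $0$, that winds once around $z_0$ and not around $\bar z_0$. Along this loop,
$$(f/\sqrt q)'=q^{-3/2}\big(qf'-\tfrac12q'f\big)\to0.$$
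But $f/\sqrt q$ starts at $1+o(1)$ and ends at $-1+o(1)$, again a contradiction.

Thus $\mathcal N\ge cd_p^\gamma$ for all large $p$. Apply Lemma 4.8, and let $\gamma\downarrow h(z_0/\varrho)$ and $\varrho\uparrow1$.

**Upper bound.** Fix $\gamma\in(0,h(z_0))$. The level curve $\Gamma=\{h=\gamma\}$ is a Jordan curve around $[-\eta,\eta]$, with $z_0$ and $\bar z_0$ outside. So $r(s+z)$ extends analytically to $\Gamma$ and its interior.

For some $m_0>0$, the function $m_0(1-h)$ is the Green potential of a probability measure on $[-\eta,\eta]$, the Green equilibrium measure [19, Section II.5]. Discretizing that measure gives Blaschke products $\mathcal B_L$ with $L$ zeros in $[-\eta,\eta]$, such that
$$L^{-1}\log|\mathcal B_L|\to m_0(h-1)$$
locally uniformly on the slit disc. By the maximum principle, $|\mathcal B_L|\le e^{-m_0L+o(L)}$ on the segment. Take $L=\lceil\log p/(2m_0)\rceil$ and the interpolant
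$$g(x)=\frac1{2\pi i}\oint_\Gamma\Big(1-\frac{\mathcal B_L(x)}{\mathcal B_L(z)}\Big)\frac{r(s+z)}{z-x}\,dz,$$
which is analytic for $|x|<1/\eta$. For fixed $R>1$ close to one, $|\mathcal B_L|\le e^{CL(R-1)}$ on $|x|=R$. Therefore
$$\sup_{[-\eta,\eta]}|g(x)-r(s+x)|\le p^{-\gamma/2+o(1)},\qquad\sup_{|x|=R}|g|\le p^{(1-\gamma)/2+C(R-1)+o(1)}.$$

Define
$$\widehat\Theta=\operatorname{Re}\frac1{2\pi i}\oint_{|x|=R}g(x)\big((s+x+1/x)I-Y\big)^{-1}dx.$$
For $S$ in the class and $|x|=R$, we have $H_t(s+x)=s+x+t/x+O(p^{-1/2})$. By Lemma 4.2 at $s\pm1$, the spectrum of $S+W_t$ lies within $1+t+o(1)$ of $s$. The ellipse traced by $x+t/x$ has semi-axes $R\pm t/R$, so it stays a fixed distance from $[-1-t,1+t]$. Lemma 4.3 and Cauchy's formula give
$$u^T\big(\widehat\Theta-g(S-sI)\big)v=O_P\Big(p^{-1/2}\sup_{|x|=R}|g|\Big).$$
The total error is at most $p^{-\gamma/2+C(R-1)+o(1)}$. Let $R\downarrow1$ and $\gamma\uparrow h(z_0)$. ∎

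*Proof of Theorem 4.6.* Let $r_0$ be the ridge map for $\lambda_0$, so that $r(p^{-\alpha}x)=p^\alpha r_0(x)$. Choose an integer $j>1/(2\alpha)$. The function $r_0(s_0+\cdot)$ is not a polynomial on $[-\eta_0/2,\eta_0/2]$. So some finitely supported signed measure on that interval, of total variation one, annihilates all polynomials of degree less than $j$ but not this function.

Let $w$ be the image of that measure under multiplication by $p^{-\alpha}$, and use Setting B with $\varrho=1/2$. Taylor expansion in $\theta$ gives
$$\sup_{\xi\in T}\Big|\int K_\theta(\xi)\,dw\Big|=O(p^{-\alpha j})=o(p^{-1/2}).$$
On the other hand, $|\int\Psi\,dw|=cp^\alpha$ and $e_p/k=o(p^\alpha)$. Lemma 4.7 gives the result. ∎

**Remark 4.9.** The proof of Lemma 4.7 allows the estimator to depend on the test vector. Suppose that the noise is the rotation invariant matrix $W$, which is obtained from (1.1) by post-processing. A rotation then moves the test vector to a coordinate axis. In that model, Theorems 4.5 and 4.6 hold for the single entry $r(S)_{11}$.

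## 5 An example

The numbers in this section come from the formulas above, and no simulation is involved. In the original units, the condition $\chi_\lambda<1$ reads
$$n>n_*:=\frac{2\sqrt{\log(1.25/\delta)}}{\epsilon}\sqrt{\operatorname{tr}(S^2+8\lambda I)^{-1}}.$$

Take $S=sI$ in the units of Section 4. For $\lambda>0$, each diagonal entry of the plug-in estimator $r(\widetilde S)$ converges to the average of $r(s+x)$ under the standard semicircle law. This average exceeds $r(s)$ by strict convexity. So the plug-in estimator is inconsistent on both sides of the threshold.

For $\lambda=0$ we have $s=n/n_*$. When $n_*<n<2n_*$, a positive fraction of the eigenvalues of $\widetilde S$ are negative. The program (3.1) nevertheless estimates each entry of $S^{-1}$ at the parametric rate.

To evaluate the exponent when $n<n_*$, compare $h$ with the Green function of the complement of $[-\eta,\eta]$. The maximum principle gives
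$$\frac{\operatorname{arccosh}(s/\eta)}{\operatorname{arcsinh}(1/\eta)}\le h(-s)\le\frac{\operatorname{arccosh}(s/\eta)}{\operatorname{arccosh}(1/\eta)}.$$
Table 1 takes $\eta=s/2$, so that every matrix in the class has condition number at most three.

**Table 1.** The exponent $\gamma$ in the error $p^{-\gamma}$, for $\lambda=0$.

| $n/n_*$ | Best function of $\widetilde S$ | Algorithm 2 |
|---|---|---|
| any constant above $1$ | $0.5$ | $0.5$ |
| $1/2$ | between $0.314$ and $0.320$ | $0.5$ |
| $1/4$ | between $0.237$ and $0.238$ | $0.5$ |
| $1/10$ | between $0.178$ and $0.179$ | $0.5$ |

## 6 Conclusion

Perturbing the sample covariance matrix is convenient, because one release serves every later analysis. For the ridge precision estimator, this costs nothing in rate while $\beta^2\operatorname{tr}(S^2+8\lambda I)^{-1}<1$, provided the release is debiased. Beyond that point it costs a power of the dimension, whatever post-processing is used.

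We have not treated the boundary case $\chi_\lambda=1$ or the graphical lasso. Above the threshold, we have found the exact exponent only for low-rank perturbations of a multiple of the identity.
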